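# Sharp error bounds for strict pseudocontractions and variational inequality systems in $q$-uniformly smooth Banach spaces, $1<q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<q<2$. We ask how well the residual of a strict pseudocontraction, defined through the generalized duality mapping $j_q$, can control the distance to its fixed point set. For a self-mapping of an order interval of real $L^q$, a local Hölder error bound with exponent greater than $2(q-1)/q$ at every fixed point forces the fixed point set to be an order interval. For a mapping defined on a whole complex $q$-uniformly smooth space, it forces this set to be affine. Conversely, every nonempty order bounded fixed point set of a nonexpansive mapping of real $L^q$ is the fixed point set of a strict pseudocontraction having an error bound with exponent $q-1$. The optimal exponents of these sets fill exactly $[q-1,\,2(q-1)/q]\cup\{1\}$, and all these values occur in dimension two. As an application, we obtain a worst-case lower bound of sharp order $n^{-2(q-1)/(2-q)}$ for Mann and Halpern type methods for a system of variational inequalities on an order interval of $L^q$, whenever the solution set is not itself an order interval.

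**MSC:** 47H09; 47H10; 47J25; 46E30

**Keywords:** strict pseudocontraction; inverse strongly accretive operator; error bound; order interval; $q$-uniformly smooth Banach space

## 1 Introduction

Throughout the paper,
$$1<q<2,\qquad \gamma=\frac{2(q-1)}{q},$$
so that $q-1<\gamma<1$. Let $X$ be a real $q$-uniformly smooth Banach space and $C\subset X$ a nonempty closed convex set. For $x\in X$, let $j_q(x)$ be the unique functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. We write $F(T)$ for the fixed point set of $T$ and $d(x,K)$ for the distance from $x$ to $K$.

An operator $A:C\to X$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\quad\forall x,y\in C.\tag{1.1}$$
A mapping $T:C\to C$ is a *$\delta$-strict pseudocontraction*, where $0<\delta<1$, if $I-T$ is $\delta$-inverse-strongly accretive, that is,
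$$\langle Tx-Ty,j_q(x-y)\rangle\le\|x-y\|^q-\delta\|(I-T)x-(I-T)y\|^q,\quad\forall x,y\in C.\tag{1.2}$$
For $0<\eta\le1$, we call $T$ *$\eta$-regular* if every point of $F(T)$ has a neighborhood $V$ and a constant $c$ such that
$$d(x,F(T))\le c\|x-Tx\|^\eta,\quad\forall x\in V\cap C.\tag{1.3}$$

Strict pseudocontractions in Hilbert spaces go back to Browder and Petryshyn [1]. The versions with exponent $q$ were used by Zhang and Su [2] and by López *et al.* [3], among others. Extending the work of Ceng *et al.* [4], Cai [5] considered the system
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,j_q(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,j_q(x-y^*)\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.4}$$
for two inverse strongly accretive operators $A,B$. If $Q_C$ is a sunny nonexpansive retraction onto $C$, the first components $x^*$ of its solutions are the fixed points of $G=Q_C(I-\lambda A)Q_C(I-\mu B)$. With $T_\theta=(1-\theta)I+\theta T$ and a contraction $f$, Cai proved that
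$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_\theta Gx_n\tag{1.5}$$
converges strongly to a point of $F(G)\cap F(T)$ for suitable parameters. No rate is given there.

In Hilbert spaces, rates are commonly derived from error bounds such as (1.3). Bauschke *et al.* [6] treated $\eta=1$, Borwein *et al.* [7] treated Hölder exponents, and Barros *et al.* [8] recently studied Halpern iterations under Hölder error bounds. Luke *et al.* [9] showed that error bounds are also necessary for linear convergence. In that setting (1.3) does not restrict the shape of the solution set, since the metric projection onto any closed convex set is a $1$-regular strict pseudocontraction. Likewise, every nonexpansive retraction in a Banach space is $1$-regular.

In [5, Remark 3.4], condition (1.2) is presented as a generalization of nonexpansiveness. This suggests the following question.

*Is the fixed point set of a nonexpansive mapping also that of a mapping satisfying (1.2), and if so, how good an error bound can that mapping have?*

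For $K\subset X$, let $e(K)$ be the supremum of those $\eta\in(0,1]$ for which $K=F(T)$ for some $\eta$-regular strict pseudocontraction $T:X\to X$.

In this paper, we answer the question for nonempty order bounded fixed point sets $K$ of nonexpansive mappings of real $L^q$. Each such set is the fixed point set of a strict pseudocontraction, and
$$e(K)=1\ \text{ if $K$ is an order interval},\qquad q-1\le e(K)\le\gamma\ \text{ otherwise}.$$
Every value in $[q-1,\gamma]$ occurs. The upper bound comes from a rigidity theorem that holds in all $q$-uniformly smooth spaces and needs no boundedness. We also deduce a sharp limit on the speed of iterative methods for (1.4).

## 2 Preliminaries

By $L^q$ we mean the real Lebesgue space over a $\sigma$-finite measure space. It is uniformly convex and $q$-uniformly smooth, and $j_q(x)=\varphi\circ x$, where $\varphi(t)=|t|^{q-1}\operatorname{sgn}t$. The two-dimensional space is denoted by $\ell^q_2$. We write $a\lesssim b$ if $a\le cb$ with a constant $c$ independent of the running variables.

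A subset of $L^q$ is *order bounded* if the moduli of its elements are dominated by one function in $L^q$. An *order interval* is a nonempty set $C=\{x\in L^q:g\le x\le h\}$, where $g,h$ are measurable and may take infinite values. Examples are $L^q$ itself and its positive cone.

The sunny nonexpansive retraction onto an order interval is the truncation $Q_Cx=(x\vee g)\wedge h$. At each point, $Q_Cx-Q_Cy$ lies between $0$ and $x-y$. Hence $Q_C$ is a $1$-regular strict pseudocontraction.

We shall use two known results and five further lemmas.

**Lemma 2.1** ([10]) *There is $C_q>0$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q$ for all $x,y\in X$.*

**Lemma 2.2** ([11, 12]) *Let $S:X\to X$ be nonexpansive with $K=F(S)\ne\emptyset$. Then there is a nonexpansive retraction $Q$ of $X$ onto $K$ such that $\langle x-Qx,j_q(z-Qx)\rangle\le0$ for all $x\in X$ and $z\in K$.*

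**Lemma 2.3** *Let $T:C\to C$ be a $\delta$-strict pseudocontraction. If $m\pm v\in F(T)$ and $x=m+h\in C$, then*
$$2\delta\|x-Tx\|^{q-1}\le\|j_q(v+h)-j_q(v-h)\|.\tag{2.1}$$
*Moreover, $F(T)$ is closed and convex.*

*Proof* Apply (1.2) to the pairs $(x,m-v)$ and $(x,m+v)$ and add. Since $j_q$ is odd, we get
$$2\delta\|x-Tx\|^q\le\langle x-Tx,j_q(v+h)-j_q(v-h)\rangle,$$
which gives (2.1). The case $h=0$ shows that $F(T)$ is midpoint convex. It is closed because (1.2) implies that $T$ is Lipschitzian. $\square$

We call a bounded linear operator $U$ on $X$ *admissible for $C$* if there are $b,\tau_0>0$ such that, for $0<\tau\le\tau_0$,

- (a) $\|j_q(v+\tau Uv)-j_q(v-\tau Uv)\|\le b\tau\|v\|^{q-1}$ for all $v\in X$;
- (b) $m+\tau Uv\in C$ whenever $m\pm v\in C$.

Real multiples of admissible operators are admissible. If $U$ is admissible, $m\pm v\in F(T)$ and $0<\tau\le\tau_0$, then (2.1) gives
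$$\|x-Tx\|\le(b\tau/2\delta)^{1/(q-1)}\|v\|\quad\text{for }x=m+\tau Uv.\tag{2.2}$$

**Lemma 2.4**

(i) *In $L^q$, multiplication by a measurable function with values $\pm1$ is admissible for every order interval.*

(ii) *If $U^2=-I$ and $(\cos t)I+(\sin t)U$ is an isometry for every real $t$, then $U$ is admissible for $X$.*

*Proof* (i) Take $\tau_0=1$. Property (b) holds pointwise, and (a) follows from $(1+\tau)^{q-1}-(1-\tau)^{q-1}\le2\tau$.

(ii) A surjective linear isometry $V$ satisfies $j_q(Vv)=(V^{-1})^*j_q(v)$. Taking $V=(1+\tau^2)^{-1/2}(I\pm\tau U)$, we find
$$j_q(v\pm\tau Uv)=(1+\tau^2)^{(q-2)/2}(I\mp\tau U^*)j_q(v).$$
Since $\|U\|=1$, (a) holds with $b=2$. $\square$

The next lemma is an operator version of the usual gradient estimate for a random walk.

**Lemma 2.5** *Let $U$ be a bounded linear operator on $X$. For a positive integer $N\ge2\|U\|$, define commuting operators on $\ell^\infty(\mathbb Z,X)$ by*
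$$(\nabla y)_n=\frac{y_{n+1}-y_{n-1}}2,\qquad (Ly)_n=\frac{y_{n+1}+y_{n-1}}2+\frac1NU(\nabla y)_n.$$
*There is $c_0$, depending only on $\|U\|$, such that for all integers $0\le t\le N^2$,*
$$\|L^t\|\le c_0,\qquad\|\nabla L^t\|\le c_0(t+1)^{-1/2}.$$

*Proof* Put $\beta=\|U\|$, $U_\pm=I\pm U/N$ and $(Zy)_n=y_{n+1}$. Then
$$L^t=\sum_{r=0}^tP_{t,r}Z^{2r-t},\qquad P_{t,r}=2^{-t}\binom trU_+^rU_-^{t-r}.$$
Pairing factors by means of $U_+U_-=I-U^2/N^2$, we obtain
$$\|U_+^rU_-^{t-r}\|\le e^{\beta^2}e^{\beta|2r-t|/N},\qquad t\le2N^2.$$
Let $\xi_t$ be a sum of $t$ independent random signs. For $t\le 2N^2$,
$$\mathbb E\xi_t^2=t,\qquad\mathbb Ee^{2\beta|\xi_t|/N}\le2\cosh^t(2\beta/N)\le2e^{4\beta^2}.$$
Thus $\|L^t\|\le e^{\beta^2}\mathbb Ee^{\beta|\xi_t|/N}\lesssim1$.

Next, set $P_{t,-1}=P_{t,t+1}=0$. For $0\le r\le t+1$, the coefficient of $Z^{2r-t-1}$ in $\nabla L^t$ is
$$\tfrac12(P_{t,r-1}-P_{t,r})=P_{t+1,r}(U_+U_-)^{-1}\Big(\frac{2r-t-1}{t+1}I-\frac UN\Big).$$
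Since $\|(U_+U_-)^{-1}\|\le4/3$, the Cauchy–Schwarz inequality gives, for $t\le N^2$,
$$\|\nabla L^t\|\lesssim\mathbb E\Big[e^{\beta|\xi_{t+1}|/N}\Big(\frac{|\xi_{t+1}|}{t+1}+\frac\beta N\Big)\Big]\lesssim(t+1)^{-1/2}.\qquad\square$$

Our constructions rest on the following scalar inequalities.

**Lemma 2.6** *Let $k>1$, $l=(k-1)q/(2-q)$ and $\Phi(t)=t\min\{1,|t|\}^{k-1}$. For real $u,u',b$, put*
$$a=u-u',\qquad M=\min\{1,\max\{|u|,|u'|\}\},\qquad H=|a|+|b|,$$
$$D=(\Phi(u)-\Phi(u'))(\varphi(a+b)-\varphi(b)).$$
*Then, with constants depending only on $q$ and $k$,*
$$M^{k-1}a^2H^{q-2}\lesssim D\qquad(H>0),\tag{2.3}$$
$$|\Phi(u)-\Phi(u')|^q+(M^{k-1}|a|)^q+M^lH^q\lesssim D+M^l\min\{|b|,|a+b|\}^q.\tag{2.4}$$

*Proof* We first claim that
$$\tfrac12M^{k-1}|a|\le|\Phi(u)-\Phi(u')|\le kM^{k-1}|a|.$$
By symmetry, assume $u\ge|u'|$. The upper bound follows by estimating $\Phi'$ on $[-u,u]$. For the lower bound, note that $\Phi(u)=M^{k-1}u$. If $u'\ge0$, then $\Phi(u')\le M^{k-1}u'$. If $u'<0$, then $\Phi(u')<0$ and $u\ge a/2$. This proves the claim.

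The difference $\varphi(a+b)-\varphi(b)$ has the sign of $a$ and modulus at least $(q-1)|a|H^{q-2}$. Hence (2.3) holds. By the choice of $l$ and Young's inequality,
$$(M^{k-1}|a|)^q=(M^{k-1}a^2H^{q-2})^{q/2}(M^lH^q)^{1-q/2}\lesssim D+M^lH^q.$$
It remains to estimate $M^lH^q$. If $|a|\ge H/4$, then $M^lH^q\le M^{k-1}H^q\lesssim D$ by (2.3). Otherwise $\min\{|b|,|a+b|\}\ge H/2$. In both cases (2.4) follows. $\square$

We shall use two choices of $k$:
$$k=\frac1{q-1},\quad l=k+1;\qquad\text{and}\qquad k=\frac1\gamma,\quad l=k.$$
In the plane, $x\cdot y$ and $|x|_2$ denote the Euclidean inner product and norm. Note that $|x|_2\le\|x\|\le2|x|_2$.

**Lemma 2.7** *Let $X=\ell_2^q$, $k=1/\gamma$, and let $K$ be a nonempty intersection of closed Euclidean discs of radius $R$. There is an $\alpha_0$-inverse-strongly accretive operator $B_K:X\to X$ with zero set $K$ such that*
$$\langle B_Kx,j_q(x-z)\rangle\ge cR^{1-k}d(x,K)^{k+1}\|x-z\|^{q-2}\tag{2.5}$$
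*whenever $z\in K$ and $0<\|x-z\|\le R$. Here $\alpha_0\in(0,1)$ and $c>0$ depend only on $q$.*

*Proof* By the scaling $B_Kx=RB_{K/R}(x/R)$, we may assume $R=1$. Let $\Gamma$ be a primitive of $\varphi^{-1}\circ\Phi$. Given $x$, let $y$ minimize $\Gamma(x_1-y_1)+\Gamma(x_2-y_2)$ over $K$. Put
$$u=x-y,\qquad B_Kx=(\Phi(u_1),\Phi(u_2)).$$
Then $B_Kx=0$ if and only if $x\in K$.

By minimality, the vector with coordinates $\nu_i=\varphi^{-1}(\Phi(u_i))$ satisfies $\nu\cdot(y-z)\ge0$ for all $z\in K$. Fix $z\in K$ and put $w=y-z$. For $0<t<1$, every unit disc containing $y$ and $z$ contains the disc with center $y-tw$ and radius $t(1-t)|w|_2^2/2$. The latter disc therefore lies in $K$. Letting $t\to0$ gives the classical inequality $\nu\cdot w\ge|\nu|_2|w|_2^2/2$ (cf. [13]). For $\nu,w\ne0$ it follows that
$$\begin{aligned}\langle B_Kx,j_q(w)\rangle&=\varphi(\nu_1w_1)-\varphi(-\nu_2w_2)\\&\ge(q-1)(\nu\cdot w)(|\nu|_2|w|_2)^{q-2}\ge\frac{q-1}4\sum_{i=1}^2|\Phi(u_i)||w_i|^q.\end{aligned}\tag{2.6}$$
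The resulting inequality is trivial if $\nu=0$ or $w=0$.

Let $x'=u'+y'$ be a second point, decomposed in the same way. Use the notation of Lemma 2.6 in each coordinate, with $b_i=y_i-y_i'$. Applying (2.6) at $x$ and at $x'$, we obtain
$$\langle B_Kx-B_Kx',j_q(x-x')\rangle\ge\sum_{i=1}^2\Big(D_i+\frac{q-1}4M_i^k|b_i|^q\Big).\tag{2.7}$$
Since $l=k$, (2.4) shows that the right side is at least $\alpha_0\|B_Kx-B_Kx'\|^q$.

Finally, take $x'=z$, so that $u'=0$, and put $\rho=\max_i|u_i|\ge d(x,K)/2$. By (2.7) and (2.3),
$$\langle B_Kx,j_q(x-z)\rangle\gtrsim\min\{1,\rho\}^{k-1}\rho^2(2\rho+\|x-z\|)^{q-2}.$$
The right side increases with $\rho$. Replacing $\rho$ by $d(x,K)/2$ and using $d(x,K)\le\|x-z\|\le1$ gives (2.5). $\square$

## 3 Main results

The rigidity theorem uses the following hypothesis, which holds whenever $T$ is $\eta$-regular for some $\eta>\gamma$.

**(E)** Every point of $F(T)$ has a neighborhood $V$ and a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$, with $\omega(r)=o(r^\gamma)$ as $r\to0$, such that $d(x,F(T))\le\omega(\|x-Tx\|)$ for all $x\in V\cap C$.

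**Theorem 3.1** *Let $C$ be a closed convex subset of a real $q$-uniformly smooth Banach space $X$, $1<q<2$. Let $T:C\to C$ be a strict pseudocontraction satisfying (E), and let $U$ be admissible for $C$. Then*
$$m\pm v\in F(T)\quad\Longrightarrow\quad m+(\sin U)v\in F(T),$$
*where $\sin U$ is defined by its power series.*

*Proof* Write $F=F(T)$ and fix $\kappa>0$. For large $N$, let $L$ and $c_0$ be given by Lemma 2.5 for the admissible operator $U/\kappa$. Put $h=\kappa/N$ and
$$y_n^0=m+\sin(nh)v,\qquad n\in\mathbb Z.$$
These points belong to $F$ by convexity. We shall apply $L$ to this sequence $N^2$ times, returning to $F$ after each step at a cost of $o(N^{-2})$.

First we describe the uncorrected iterates. By induction,
$$(L^ty^0)_n=m+\operatorname{Im}\Big[e^{inh}\Big(\cos h+i\,\frac{\sin h}{\kappa N}\,U\Big)^t\Big]v,\tag{3.1}$$
where the imaginary part of a polynomial in $U$ is taken coefficientwise. For $t\le N^2$, the coefficient of $U^r$ has modulus at most $\binom trN^{-2r}\le1/r!$. Thus all these points lie in the compact set
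$$S=\Big\{m+\sum_{r=0}^\infty a_rU^rv:|a_r|\le1/r!\Big\},$$
which does not depend on $N$.

Cover $S\cap F$ by finitely many open neighborhoods from (E), and let $\omega$ be the maximum of the corresponding functions. Since $S$ is compact and $F$ is closed, there is $\rho>0$ such that every point within distance $\rho$ of both $S$ and $F$ lies in one of these neighborhoods. Therefore
$$x\in C,\ d(x,S)\le\rho,\ d(x,F)\le\rho\quad\Longrightarrow\quad d(x,F)\le\omega(\|x-Tx\|).\tag{3.2}$$

Put $\Lambda=c_0\kappa\|v\|+1$. With $b$ the constant in (a) for $U/\kappa$, define
$$r_N=\Big(\frac b{2\delta N}\Big)^{1/(q-1)}\frac\Lambda N,\qquad\varepsilon_N=\omega(r_N)+N^{-3}.$$
Since $r_N$ is a constant multiple of $N^{-q/(q-1)}=N^{-2/\gamma}$, we have
$$\lim_{N\to\infty}N^2\varepsilon_N=0.\tag{3.3}$$

Next we show that, for large $N$, there are $F$-valued sequences $y^1,\dots,y^{N^2}$ with
$$y^{t+1}=Ly^t+e^t,\qquad\|e^t\|_\infty\le\varepsilon_N.$$
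Suppose that $y^0,\dots,y^t$ have been constructed, where $t<N^2$. Then
$$y^t=L^ty^0+\sum_{s<t}L^{t-1-s}e^s.\tag{3.4}$$
By Lemma 2.5 and (3.3), for all large $N$, independently of $t$,
$$\|\nabla y^t\|_\infty\le c_0h\|v\|+c_0\varepsilon_N\sum_{s=1}^ts^{-1/2}\le\frac{c_0\kappa\|v\|+2c_0N^2\varepsilon_N}N\le\frac\Lambda N.$$

Fix $n$ and put $m'=(y^t_{n+1}+y^t_{n-1})/2$ and $v'=(\nabla y^t)_n$. Then $m'\pm v'\in F$, and
$$x:=(Ly^t)_n=m'+\frac1N\,\frac U\kappa\,v'.$$
By (b) and (2.2), $x\in C$ and $\|x-Tx\|\le r_N$. Furthermore,
$$d(x,F)\le\|x-m'\|\le\frac{\|U\|\Lambda}{\kappa N^2},\qquad d(x,S)\le\|Ly^t-L^{t+1}y^0\|_\infty\le c_0N^2\varepsilon_N.$$
Both bounds are below $\rho$ for large $N$. Hence (3.2) gives $d(x,F)\le\omega(r_N)<\varepsilon_N$, and we can choose $y^{t+1}_n\in F$ within $\varepsilon_N$ of $x$. This completes the induction.

Finally, (3.4) with $t=N^2$ yields
$$d\big((L^{N^2}y^0)_0,F\big)\le c_0N^2\varepsilon_N\to0.$$
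We have $(\cos h)^{N^2}\to e^{-\kappa^2/2}$ and $N^2\tan h/(\kappa N)\to1$. So (3.1) shows that
$$(L^{N^2}y^0)_0\to m+e^{-\kappa^2/2}(\sin U)v.$$
This limit belongs to the closed set $F$. Letting $\kappa\to0$ completes the proof. $\square$

**Corollary 3.2** *Let $C$ be an order interval in $L^q$, and let $K\subset C$ be nonempty. The following are equivalent:*

(i) *$K=F(T)$ for a strict pseudocontraction $T:C\to C$ satisfying (E);*

(ii) *$K=F(T)$ for a $1$-regular strict pseudocontraction $T:C\to C$;*

(iii) *$K$ is an order interval.*

*Proof* Truncation gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) holds because $\gamma<1$.

Assume (i). Let $y,z\in K$, let $E$ be a measurable set, and let $U$ be multiplication by $1_E-1_{E^c}$. Since $U^2=I$, we have $\sin(\pi U/2)=U$. Apply Lemma 2.4 and Theorem 3.1 with $m=(y+z)/2$ and $v=(y-z)/2$. This gives
$$1_Ey+1_{E^c}z\in K.\tag{3.5}$$

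The rest is the standard description of convex decomposable sets (cf. [14]). By (3.5), $K$ is closed under $\vee$ and $\wedge$. Let $g$ and $h$ be its essential infimum and supremum, and choose $g_n,h_n\in K$ with $g_1=h_1$, $g_n\downarrow g$ and $h_n\uparrow h$ almost everywhere.

Every measurable $\psi$ with $0\le\psi\le1$ is a uniform limit of convex combinations of indicator functions. Hence (3.5) implies $g_n+\psi(h_n-g_n)\in K$. If $x\in L^q$ and $g\le x\le h$, the functions $(x\vee g_n)\wedge h_n$ therefore belong to $K$. They tend to $x$ by dominated convergence, so $x\in K$. $\square$

**Corollary 3.3** *Let $X$ be a complex $q$-uniformly smooth Banach space, regarded as a real space. Let $T:X\to X$ be a strict pseudocontraction satisfying (E), with $F(T)\neq\emptyset$. Then $F(T)$ is a complex affine subspace. If $X$ is the Schatten class $S_q$ of a complex Hilbert space, then either $T=I$ or $T$ has exactly one fixed point.*

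*Proof* For $U$ as in Lemma 2.4(ii), we have $\sin(tU)=(\sinh t)U$. Thus $m\pm v\in F(T)$ implies $m+\mathbb RUv\subset F(T)$, and a second application gives $m+\mathbb Rv\subset F(T)$. Multiplication by $i$ is such an operator. Consequently, $F(T)=m+Y$ for a closed complex subspace $Y$ that is invariant under every such $U$.

The space $S_q$ is $q$-uniformly smooth (see [15]). For each orthogonal projection $P$, left and right multiplication by $i(2P-I)$ satisfy the hypothesis of Lemma 2.4(ii). Hence $Y$ is invariant under left and right multiplication by orthogonal projections, and therefore by finite rank operators. If $Y\ne\{0\}$, it contains all rank one operators, and so $Y=S_q$. $\square$

We now turn to the existence of strict pseudocontractions with a prescribed fixed point set.

**Theorem 3.4** *Let $S:L^q\to L^q$ be nonexpansive with $K=F(S)\neq\emptyset$.*

(i) *If $K$ is order bounded, then $K=F(T)$ for a strict pseudocontraction $T:L^q\to L^q$ such that*
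$$d(x,K)\lesssim\|x-Tx\|^{q-1}+\|x-Tx\|,\quad\forall x\in L^q.\tag{3.6}$$
*In particular, $T$ is $(q-1)$-regular.*

(ii) *If the space is $\ell^q$ and $K$ is bounded in norm, then $K=F(T)$ for a strict pseudocontraction $T:\ell^q\to\ell^q$.*

*Proof* In both cases $K$ is closed, convex and bounded. There is a finite, strictly positive measurable function $w$ with $|z|\le w$ for all $z\in K$, and in case (i) we take $w\in L^q$. Dividing functions by $w$ and multiplying the measure by $w^q$ is an isometry. We may thus assume that $|z|\le1$ for $z\in K$, and that the measure is finite in case (i).

Let $k=1/(q-1)$, let $\Phi$ be as in Lemma 2.6, and put $\Psi(t)=\min\{1,|t|\}^{k+1}$. Then $\Psi(t)\le|\Phi(t)|\le|t|$.

First we associate a point of $K$ with each $x\in L^q$. Let $Q$ be given by Lemma 2.2. Since $\Phi$ is increasing and $k$-Lipschitzian, $y\mapsto Q(y+k^{-1}\Phi(x-y))$ is a nonexpansive self-mapping of $K$. Such a mapping of a bounded closed convex set in a uniformly convex space has a fixed point [16]. Choose one, call it $y$, and put $u=x-y$. By Lemma 2.2,
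$$\langle\Phi(u),j_q(y-z)\rangle\ge0,\quad\forall z\in K.\tag{3.7}$$
For a constant $\varepsilon\in(0,1/2]$ to be chosen below, define
$$Ax=\Phi(u)+\varepsilon\Psi(u)y.$$
Then $|Ax|\ge|\Phi(u)|/2$ pointwise, so $Ax=0$ implies $x=y\in K$. Conversely, if $x\in K$, then (3.7) with $z=x$ gives $u=0$. Thus $K$ is the zero set of $A$.

Next we prove (1.1). Let $x'=u'+y'$ be a second point, decomposed in the same way. We work at a fixed point of the measure space, using the notation of Lemma 2.6 with $b=y-y'$. Put $E=M^{k+1}|a+b|^q$. By symmetry, assume $|u|\ge|u'|$ at this point. Then
$$\Psi(u)y-\Psi(u')y'=M^{k+1}(a+b)+\xi,$$
where
$$\xi=y'(\Psi(u)-\Psi(u'))-M^{k+1}a,\qquad|\xi|\le(k+2)M^k|a|.$$
Since $l=k+1$, (2.4) gives $|Ax-Ax'|^q\lesssim D+E$. If $H>0$, then (2.3) and (2.4) also give
$$|\xi\varphi(a+b)|\lesssim(M^{k-1}a^2H^{q-2})^{1/2}(M^{k+1}H^q)^{1/2}\lesssim\sqrt{D(D+E)}.$$
Hence $|\xi\varphi(a+b)|\le c_1D+E/2$, with $c_1$ depending only on $q$. This is trivial if $H=0$. Fix $\varepsilon$ with $\varepsilon c_1\le1/2$. Then
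$$\begin{aligned}(Ax-Ax')\varphi(x-x')-(\Phi(u)-\Phi(u'))\varphi(y-y')&=D+\varepsilon E+\varepsilon\xi\varphi(a+b)\\&\ge\tfrac\varepsilon2(D+E)\ge\delta|Ax-Ax'|^q\end{aligned}$$
for some $\delta\in(0,1)$ depending only on $q$. By (3.7), the subtracted term has nonnegative integral. Integrating, we conclude that $T=I-A$ is a $\delta$-strict pseudocontraction with $F(T)=K$.

Finally, suppose that the measure is finite. Hölder's inequality on $\{|u|<1\}$ and the identity $\Phi(u)=u$ on its complement yield
$$d(x,K)\le\|u\|\lesssim\|\Phi(u)\|^{1/k}+\|\Phi(u)\|.$$
Since $\|\Phi(u)\|\le2\|Ax\|$, (3.6) follows. $\square$

In $\ell^q_2$, put $f_+=(1,1)$ and $f_-=(1,-1)$, and define
$$K_p=\{sf_++tf_-:|s|^p+|t|^p\le1\},\qquad K_\infty=\{sf_++tf_-:|s|,|t|\le1\}.$$

**Theorem 3.5** *Let $K\subset L^q$ be a nonempty order bounded fixed point set of a nonexpansive mapping of $L^q$. Then $e(K)=1$ if $K$ is an order interval, and $q-1\le e(K)\le\gamma$ otherwise.*

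*Every value in $[q-1,\gamma]$ occurs in $\ell^q_2$. More precisely, the sets $K_p$, $2\le p\le\infty$, are fixed point sets of nonexpansive mappings, and*
$$e(K_p)=\frac{p(q-1)}{p+q-2}\quad(2\le p<\infty),\qquad e(K_\infty)=q-1.$$
*The disc $K_2$ is the fixed point set of a $\gamma$-regular strict pseudocontraction. Thus Corollary 3.2 fails if $o(r^\gamma)$ is replaced by $O(r^\gamma)$ in (E).*

*Proof* The first assertion follows from Corollary 3.2 and Theorem 3.4.

First we bound $e(K_p)$ from above. Let $T$ be any strict pseudocontraction of $\ell^q_2$ with $F(T)=K_p$. Take $U=\operatorname{diag}(1,-1)$, so that $Uf_+=f_-$. For $p<\infty$ and small $s>0$, put
$$m=(1-s^p)^{1/p}f_-,\qquad v=sf_+,\qquad\tau=2s^{p-1}.$$
The point $x=m+\tau Uv$ is a multiple of $f_-$ with coefficient at least $1+s^p$, and it tends to $f_-$ as $s\to0$. Using (2.2), we get
$$d(x,K_p)\gtrsim s^p,\qquad\|x-Tx\|\lesssim s^{(p+q-2)/(q-1)}.$$
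Therefore $e(K_p)\le p(q-1)/(p+q-2)$. For $p=\infty$, the choice $m=f_-$, $v=f_+$ and $\tau\to0$ gives $e(K_\infty)\le q-1$.

The norm $\|sf_++tf_-\|$ is even and convex in each variable, hence nondecreasing in $|s|$ and $|t|$. Truncating $s$ and $t$ to $[-1,1]$ is therefore a nonexpansive retraction onto $K_\infty$. By Theorem 3.4, $e(K_\infty)=q-1$.

Next let $k=1/\gamma$. Apply (2.5) to the disc $K_2$, with $z$ a nearest point to $x$. We obtain $\|B_{K_2}x\|\gtrsim d(x,K_2)^k$ near $K_2$. Hence $I-B_{K_2}$ is $\gamma$-regular.

Finally, let $2<p<\infty$. By Clarkson's inequality, for $y,z\in K_p$ the set $K_p$ contains a disc with center $(y+z)/2$ and radius $c|y-z|_2^p$. So, if $\nu$ is the Euclidean unit outer normal at $y\in\partial K_p$,
$$\nu\cdot(y-z)\gtrsim|y-z|_2^p,\quad\forall z\in K_p.$$
For $r\ge0$ and $0<t\le1$, both $r^2$ and $t^2$ are at most $t^{2/p-1}(r^p+t)$. Hence there is $c_p\ge1$ such that $R_t=c_pt^{2/p-1}$ satisfies
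$$|z-y-t\nu|_2^2\le2R_t\big(\nu\cdot(y-z)+t\big),\quad\forall z\in K_p.$$
This says that the disc with center $y+(t-R_t)\nu$ and radius $R_t$ contains $K_p$. The disc lies in the half-plane $\nu\cdot(x-y)\le t$. Let $K^t$ be the intersection of these discs over $y\in\partial K_p$. Then $K_p\subset K^t$, and every point of $K^t$ is within Euclidean distance $t$ of $K_p$.

Let $B_n$ be the operator of Lemma 2.7 for $K^t$ with $t=2^{-n}$, and put
$$A=\sum_{n=1}^\infty\frac{B_n}{n(n+1)}.$$
The series converges because the $B_n$ are uniformly Lipschitzian and vanish on $K_p$. By convexity of $\|\cdot\|^q$, $A$ is $\alpha_0$-inverse-strongly accretive. If $Ax=0$ and $z\in K_p$, then all the nonnegative numbers $\langle B_nx,j_q(x-z)\rangle$ vanish, and (1.1) gives $B_nx=0$ for all $n$. So the zero set of $A$ is $K_p$. By Lemma 2.1, $I-\theta A$ is nonexpansive for small $\theta>0$.

Suppose $0<d=d(x,K_p)\le1$, and let $z\in K_p$ be a nearest point to $x$. Choose $t=2^{-n}\in(d/8,d/4]$. Then $d(x,K^t)\ge d-2t\ge d/2$, and (2.5) gives
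$$\|Ax\|\,d^{q-1}\ge\frac{\langle B_nx,j_q(x-z)\rangle}{n(n+1)}\gtrsim n^{-2}R_t^{1-k}d^{k+q-1}.$$
Consequently,
$$\|Ax\|\gtrsim\frac{d^{\,k+(k-1)(1-2/p)}}{\log^2(8/d)},\qquad k+(k-1)\Big(1-\frac2p\Big)=\frac{p+q-2}{p(q-1)}.$$
Thus $I-A$ is $\eta$-regular for every $\eta<p(q-1)/(p+q-2)$. This completes the proof. $\square$

**Remark 3.6** We compare these results with earlier work and indicate their scope.

(i) The papers [6–8] deduce convergence rates from error bounds. Corollaries 3.2 and 3.3 show that for $q<2$ an error bound also restricts the shape of the solution set. We know of no earlier result of this kind for the class (1.2).

(ii) Averaged nonexpansive mappings satisfy inequalities of a similar form with an exponent $r\ge2$ in $r$-uniformly convex spaces; see Bërdëllima and Steidl [17]. That class contains the averages of nonexpansive retractions with the identity, which are $1$-regular. The gap found here is caused by the exponent being smaller than $2$.

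(iii) Boundedness cannot be omitted from Theorem 3.4. Suppose that a strict pseudocontraction of $L^q$ fixes every point of a line $m+\mathbb Rv$, and let $h\in L^q$ vanish wherever $v$ does. As $r\to\infty$, the functions $\varphi(rv+h)-\varphi(rv-h)$ tend to zero pointwise and are dominated by $2|h|^{q-1}$. By (2.1), $m+h$ is also fixed. In particular, the diagonal of $\ell_2^q$ is the fixed point set of a linear isometry but of no strict pseudocontraction.

(iv) We have not decided whether norm boundedness suffices for the existence assertion of Theorem 3.4 in nonatomic $L^q$.

## 4 Applications

(I) Application to the system of variational inequalities (1.4).

Let $C$ be an order interval in $L^q$. Let $A,B:C\to L^q$ be $\alpha$- and $\beta$-inverse-strongly accretive, respectively, and let $T:C\to C$ be a $\delta$-strict pseudocontraction. Suppose that $\lambda,\mu>0$ and $\theta\in(0,1)$ satisfy
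$$C_q\lambda^{q-1}<q\alpha,\qquad C_q\mu^{q-1}<q\beta,\qquad C_q\theta^{q-1}<q\delta.\tag{4.1}$$
Put $W=T_\theta G$ and $F=F(G)\cap F(T)$.

By a *convex iteration method* we mean any rule that assigns to each $x\in C$ a sequence with
$$x_1=x,\qquad x_{n+1}\in\operatorname{conv}\{x_1,\dots,x_n,Wx_1,\dots,Wx_n\}.$$
The coefficients may be chosen adaptively. This includes the Picard and Mann iterations, and algorithm (1.5) with the anchor $f\equiv x_1$ and arbitrary convex weights.

**Theorem 4.1** *In this setting, suppose that $F$ is nonempty and is not an order interval. Put $\sigma=2(q-1)/(2-q)$. For every convex iteration method there is $z\in F$ such that every neighborhood $V$ of $z$ satisfies*
$$\limsup_{n\to\infty}\ n^{\sigma}\sup_{x_1\in V\cap C}d(x_n,F)>0.$$
*In particular, no such method converges linearly, uniformly over the starting points near $z$.*

*Proof* Each of the mappings $R=Q_C$, $I-\lambda A$, $I-\mu B$, $T_\theta$ satisfies
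$$\|Rx-Ry\|^q\le\|x-y\|^q-c\|(I-R)x-(I-R)y\|^q\tag{4.2}$$
for some $c>0$. For $Q_C$ this holds pointwise. For the others it follows from Lemma 2.1 and (4.1).

As in [17, Proposition 3.3], (4.2) passes to compositions with a smaller constant: one adds the inequalities for the factors and uses that the displacement of the composition is the sum of the successive displacements. So $W$ satisfies (4.2). By convexity of $\|\cdot\|^q$,
$$\|Wx-Wy\|^q\ge\|x-y\|^q-q\langle(I-W)x-(I-W)y,j_q(x-y)\rangle.$$
Hence $W$ is a nonexpansive strict pseudocontraction.

We also have $F(W)=F$, as in [5, Lemma 2.8]. Indeed, if $Wx=x$ and $z\in F$, then (4.2) gives
$$\|x-z\|^q\le\|x-z\|^q-c\|Gx-T_\theta Gx\|^q,$$
so $Gx=T_\theta Gx=x$ and $x\in F$. The reverse inclusion is clear.

Suppose that the conclusion fails. Then every point of $F$ has a neighborhood $V$ with
$$\varepsilon_n:=\sup_{x_1\in V\cap C}d(x_n,F)=o(n^{-\sigma}).$$
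Since $\|Wx_i-x_1\|\le\|x_i-x_1\|+\|Wx_1-x_1\|$, induction gives $\|x_n-x_1\|\le n\|x_1-Wx_1\|$. Therefore
$$d(x,F)\le\omega(\|x-Wx\|)\quad\text{on }V\cap C,\qquad\omega(r)=\inf_n(nr+\varepsilon_n).$$
For $\zeta>0$, take $n=\lceil\zeta r^{\gamma-1}\rceil$. Since $(1-\gamma)\sigma=\gamma$, we obtain $\limsup_{r\to0}\omega(r)/r^\gamma\le\zeta$. As $\zeta$ is arbitrary, $W$ satisfies (E). By Corollary 3.2, $F$ is an order interval, a contradiction. $\square$

(II) Application to the Mann iteration.

The exponent $\sigma$ in Theorem 4.1 cannot be decreased, even when $C=\ell^q_2$ and $A=B=0$.

**Theorem 4.2** *Let $T=I-B_{K_2}$ on $\ell_2^q$, and let $\theta\in(0,1)$ satisfy $C_q\theta^{q-1}<q\alpha_0$. There is a constant $c$ such that, whenever $d(x_1,K_2)\le1$, the sequence $x_{n+1}=T_\theta x_n$ converges to a point $x^*\in K_2$ and*
$$\|x_n-x^*\|\le c\,n^{-2(q-1)/(2-q)},\quad\forall n\ge1.$$

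*Proof* Put $k=1/\gamma$ and $d_n=d(x_n,K_2)$, and let $z_n\in K_2$ be a nearest point to $x_n$. The mapping $T_\theta$ is nonexpansive, so $d_n\le1$ and $\|x_m-x_n\|\le2d_n$ for $m\ge n$. By Lemma 2.1, (1.1) and (2.5),
$$d_{n+1}^q\le d_n^q-\theta\Big(q-\frac{C_q\theta^{q-1}}{\alpha_0}\Big)\langle B_{K_2}x_n,j_q(x_n-z_n)\rangle\le d_n^q\big(1-c_2d_n^{k-1}\big)$$
for some $c_2>0$. As long as $d_{n+1}>0$, this implies
$$d_{n+1}^{1-k}\ge d_n^{1-k}+c_2(k-1)/q.$$
Hence $d_n\lesssim n^{-1/(k-1)}$. The sequence is therefore Cauchy, and its limit $x^*\in K_2$ satisfies $\|x_n-x^*\|\le2d_n$. Since $1/(k-1)=2(q-1)/(2-q)$, the proof is complete. $\square$
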